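# Minmax regret between bottleneck and sum: tight approximation ratios for ordered median objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minmax regret problems in which a feasible subset of a ground set must be chosen and the weights of the elements lie in given intervals. The cost of a subset is $\lambda_1$ times its largest weight, plus $\lambda_2$ times its second largest weight, and so on. For every fixed nonincreasing sequence $\lambda\ge 0$, we determine the approximation threshold of algorithms that make polynomially many calls to solvers for the deterministic problem and for its linear counterpart. The threshold is finite exactly when $\lambda$ is eventually constant. For the sum of the $k$ largest weights, with $k$ fixed, it equals $2-1/k$. This ratio is attained in polynomial time whenever the bottleneck problem is polynomially solvable, and for $k\ge2$ improving it is NP-hard for paths. In the same oracle model, the multiples of the maximum are the only symmetric norms whose minmax regret problems can be solved exactly.

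*Keywords:* Minmax regret optimization; Interval uncertainty; Ordered median objective; Approximation algorithms

## 1. Introduction

The coefficients of an optimization model are often known only to lie in intervals. The minmax regret approach then looks for a solution whose largest possible loss, relative to the best solution in hindsight, is as small as possible [12]. A basic question is when an algorithm for the problem without uncertainty can be turned into one for its minmax regret version.

Two general answers are known. For bottleneck objectives, Averbakh [2] reduced the minmax regret problem exactly to linearly many deterministic problems. For sum objectives, the problem is NP-hard already for paths and spanning trees [1,3], but Kasperski and Zieliński [8] showed that optimizing at the midpoints of the intervals gives a 2-approximation; see also [5]. Recent lower bounds for sums include $4/3$ for the assignment problem under the Unique Games Conjecture [11].

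These two objectives are the extreme members of the family of *ordered median* objectives [13], in which the $i$th largest weight of a solution is multiplied by a number $\lambda_i\ge0$. The family also contains the sum of the $k$ largest weights (the *$k$-sum* objective [16]) and convex combinations of the maximum and the sum (*centdian* objectives). Minmax regret ordered median problems have been solved for locating a single facility [15]. Ordered averages have also been used to aggregate a finite list of scenarios [4,10], which is a different model. We know of no general approximation guarantee for interval minmax regret between the two extremes.

We determine how well a reduction to deterministic problems can perform, for every fixed nonincreasing sequence $\lambda$. A reduction may make polynomially many calls to solvers for the deterministic problem and for linear optimization over the feasible solutions. With $\Lambda_j=\sum_{i\ge j}\lambda_i$, the infimum of achievable ratios is as follows.

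| Multipliers | Threshold | Examples |
|---|---|---|
| $\lambda_k>0$ and $\lambda_i=0$ for $i>k$ | $1+\max_{j\le k}\Lambda_{j+1}/\Lambda_j$ | bottleneck: $1$; $k$-sum: $2-1/k$ |
| eventually equal to a positive constant | $2$ | sum; centdians |
| nonincreasing and not eventually constant | $\infty$ | $\lambda_i=1/i$; $\lambda_i=2^{-i}$ |

The first two rows do not require $\lambda$ to be monotone. In the first row the threshold is attained using only a bottleneck solver, and for paths it cannot be improved unless P = NP. The exponent of the running time grows with $k$. If $k$ is part of the input, the minmax regret $k$-sum path problem has no constant-ratio polynomial algorithm unless P = NP, although both extreme cases have one. We also prove that exact reductions exist for no symmetric norm other than the multiples of the maximum. All results concern absolute regret and subset-type problems, the setting of Section 3 of [2].

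The main algorithmic idea is to identify, by local search and enumeration, a part $K$ of an optimal solution such that the remaining elements can add only a limited amount to the cost. This part may be large. It is completed by solving a bottleneck problem in which an element $e$ is weighted by the regret of the partial solution $K\cup\{e\}$. This last step extends the reweighting used in [2].

Section 2 gives the definitions and the main theorems. Sections 3 and 4 present the algorithms, Section 5 the matching lower bounds, and Section 6 the result on symmetric norms. Three auxiliary lemmas are proved in the appendix.

## 2. Notation and main results

Let $E$ be a ground set of $m$ elements, and let $A\subseteq 2^E$ be a nonempty family of *feasible solutions*. Each $e\in E$ has an interval $[w_e^-,w_e^+]$ with $0\le w_e^-\le w_e^+$. A *scenario* $S$ assigns to each $e$ a weight $w_e^S$ in its interval, and $\mathcal S$ is the set of all scenarios. We write $[a:b]$ for the integers from $a$ to $b$, $(a)_+=\max\{a,0\}$, and $c(Z)=\sum_{e\in Z}c_e$.

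For $Z\subseteq E$, let $w^S_{(i)}(Z)$ be the $i$th largest weight in $Z$ under $S$, or $0$ if $i>|Z|$. Fix a sequence $\lambda=(\lambda_1,\lambda_2,\dots)$ of nonnegative numbers, not all zero, and put

$$F(S,Z)=\sum_{i\ge1}\lambda_i\,w^S_{(i)}(Z).\tag{1}$$

**Problem OPT($S$).** Minimize $F(S,X)$ over $X\in A$.

Denote its optimal value by $F^*(S)$. For any $Z\subseteq E$, feasible or not, define

$$R(Z)=\max_{S\in\mathcal S}\{F(S,Z)-F^*(S)\}.\tag{2}$$

**Problem ROB.** Minimize $R(X)$ over $X\in A$.

Let $X^*$ be an optimal solution of Problem ROB, and let $R^*=R(X^*)$.

**Observation 1.** The function $R$ is monotone under inclusion. In particular, $R(Z)\le R^*$ for $Z\subseteq X^*$.

We use two more deterministic problems.

**Problem FEAS($U$).** Given $U\subseteq E$, find $X\in A$ with $X\subseteq U$, or report that none exists.

**Problem LIN($c$).** Given $c\in\mathbb R^E$, minimize $c(X)$ over $X\in A$.

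Problem FEAS is a special case of both the bottleneck problem and Problem LIN. In Problem LIN, costs of large absolute value can be used to force or forbid elements.

A *reduction* is a deterministic algorithm that receives $E$ and the intervals and has access to $A$ only through solvers for Problems LIN($c$) and OPT($S$), $S\in\mathcal S$. It makes a number of calls polynomial in $m$, and the solvers may break ties arbitrarily. It has *ratio* $\alpha\ge1$ if it always returns $X\in A$ with $R(X)\le\alpha R^*$. Let $\rho(\lambda)$ be the infimum of the ratios of reductions, with $\rho(\lambda)=\infty$ if no finite ratio is possible.

Our lower bounds on $\rho(\lambda)$ allow unlimited computation between calls. Our running times count arithmetic operations and calls. For rational data and multipliers, all numbers that arise have polynomial length.

**Theorem 1.**

(a) *Suppose that $\lambda_k>0$ and $\lambda_i=0$ for $i>k$. Let $\Lambda_j=\sum_{i\ge j}\lambda_i$ and*
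$$\theta=\max_{j\in[1:k]}\Lambda_{j+1}/\Lambda_j .$$
*Then $\rho(\lambda)=1+\theta$. This ratio is attained in time $m^{O(k)}$ using only Problem FEAS.*

(b) *If $\lambda$ is eventually equal to a positive constant, then $\rho(\lambda)=2$. For each fixed $\varepsilon>0$, ratio $2+\varepsilon$ is attained in polynomial time using only Problem LIN.*

(c) *If $\lambda$ is nonincreasing and not eventually constant, then $\rho(\lambda)=\infty$.*

**Theorem 2.** *Let $A$ be the set of simple paths between two given nodes of a directed or undirected network, and assume P $\ne$ NP.*

(a) *For fixed rational $\lambda$ as in Theorem 1(a), the best ratio of a polynomial algorithm for Problem ROB is exactly $1+\theta$.*

(b) *Even on series-parallel networks, no polynomial algorithm has a constant ratio for the $k$-sum objective when $k$ is part of the input. The same holds, with just one uncertain weight, for every strictly decreasing $\lambda$ whose terms $\lambda_i$ are rational and computable in time polynomial in $i$.*

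A *symmetric norm* is a norm on finitely supported real sequences that is invariant under permutations and sign changes.

**Theorem 3.** *Replace (1) by a fixed symmetric norm of the vector of weights of $Z$. A reduction with ratio 1 exists if and only if this norm is a multiple of the maximum norm.*

In Sections 3 and 4 and in the next lemma, $k\ge1$ is such that $\lambda_i$ is constant for $i>k$. There we assume that every feasible solution has at least $k$ elements. This can be arranged by adding $k$ common elements of weight $0$.

**Lemma 1.** *In case (a) of Theorem 1, $R(Z)$ can be computed for any $Z\subseteq E$ in time $m^{O(k)}$ using Problem FEAS. In case (b), $R(X)$ can be computed for any $X\in A$ in time $m^{O(k)}$ using Problem LIN.*

**Proof.** See the appendix. □

Both algorithms use the following notation. For a $k$-element set $B\subseteq E$, put

$$a=\min_{e\in B}w_e^-,\qquad E(B)=\{e\in E\setminus B: w_e^-\le a\}.$$

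List $E(B)$ as $e_1,\dots,e_r$ in order of nonincreasing upper bounds. For $t\in[0:r]$, let $H_t=\{e_1,\dots,e_t\}$ and $L_t=E(B)\setminus H_t$. Call $B$ *correct* if it consists of $k$ elements of $X^*$ with the largest lower bounds. In that case $B\subseteq X^*\subseteq B\cup E(B)$.

## 3. Minmax regret problems with finitely many nonzero multipliers

Let $\lambda$ be as in Theorem 1(a). Fix $B$ such that $B\cup E(B)$ contains a feasible solution. Call $Z\subseteq H_t$ *$t$-admissible* if $B\cup Z\cup L_t$ contains a feasible solution. One call to Problem FEAS tests this property, and it is preserved when elements of $H_t$ are added to $Z$.

**Procedure 1** (for given $B$ and $t$).

Begin

1. Set $Z=H_t$.
2. While a $t$-admissible set can be obtained by deleting $k$ elements of $Z$ and adding at most $k-1$ elements of $H_t\setminus Z$, replace $Z$ by such a set.
3. Return $Z_t=Z$.

End

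Each replacement decreases $|Z|$, so the procedure takes time $m^{O(k)}$.

**Algorithm 1.**

Begin

*Step 1.* For every $B$ as above and every $t\in[0:r]$, compute $Z_t$. Form all pairs $(K,L_t)$ with $K=B\cup Z$, where $Z\subseteq H_t$, $|Z\setminus Z_t|<k$ and $|Z_t\setminus Z|<k$.

*Step 2.* For each pair, solve the following bottleneck problem, if it is feasible:
$$\min\Big\{\max_{e\in X}R(K\cup\{e\}) : X\in A,\ X\subseteq K\cup L_t\Big\}.\tag{3}$$

*Step 3.* Among the solutions found, return one with the smallest value of $R$.

End

There are $m^{O(k)}$ pairs. Problem (3) is solved by calling Problem FEAS for each possible threshold. By Lemma 1, the total time is $m^{O(k)}$.

**Lemma 2.** *Step 1 forms a pair $(K,L_t)$ with $K\subseteq X^*\subseteq K\cup L_t$ and the following property. If $L_t\neq\emptyset$ and $\tau=\max_{e\in L_t}w_e^+$, then*
$$\sum_{i=1}^k\lambda_i\big(\tau-w^S_{(i)}(K)\big)_+\le R^*\quad\text{for every } S\in\mathcal S.\tag{4}$$

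**Proof.** Let $B$ be correct, and put $Z_t^*=X^*\cap H_t$. This set is $t$-admissible. If $|Z_t^*\setminus Z_t|<k$, then also $|Z_t\setminus Z_t^*|<k$. Otherwise Procedure 1 could delete $k$ elements of $Z_t\setminus Z_t^*$ and add $Z_t^*\setminus Z_t$, obtaining a superset of $Z_t^*$.

Let $t$ be the largest index with $|Z_t^*\setminus Z_t|<k$; the index $0$ has this property. Then Step 1 forms the pair $(K,L_t)$ with $K=B\cup Z_t^*$, and $K\subseteq X^*\subseteq K\cup L_t$.

Suppose that $t<r$, so that $\tau=w^+_{e_{t+1}}$. By the choice of $t$, there is a $k$-element set $Q\subseteq Z^*_{t+1}\setminus Z_{t+1}$. Its elements have upper bounds at least $\tau$. Since $Z_{t+1}$ is $(t+1)$-admissible, there is a feasible $Y\subseteq B\cup E(B)$ disjoint from $Q$.

Fix $S$ and write $z_i=w^S_{(i)}(K)$. Let $S'$ assign upper bounds on $Q$, the weights of $S$ on $K\setminus Q$, and lower bounds elsewhere. As $X^*\supseteq K\cup Q$,
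$$w^{S'}_{(i)}(X^*)\ge\max\{z_i,\tau\},\qquad i\in[1:k].$$
Under $S'$, the elements of $Y\cap K$ have the same weights as under $S$. The elements of $Y\setminus K$ have weights at most $a$, and $a\le z_k$ because $B\subseteq K$. Hence $w^{S'}_{(i)}(Y)\le z_i$ for $i\in[1:k]$. Now (4) follows from $F(S',X^*)-F(S',Y)\le R^*$. □

**Lemma 3.** *The solution $X$ of (3) for the pair in Lemma 2 satisfies $R(X)\le(1+\theta)R^*$.*

**Proof.** The solution $X^*$ is feasible in (3), with value at most $R^*$ by Observation 1. Therefore
$$R(K\cup\{e\})\le R^*\quad\text{for all }e\in X.\tag{5}$$
If $X\subseteq K$, then $R(X)\le R^*$. Otherwise fix $S$, let $e$ be a heaviest element of $X\setminus K$ under $S$, and put $u=w_e^S\le\tau$. Write $z_i=w^S_{(i)}(K)$ and $z_0=\infty$.

Every element of $X$ heavier than $u$ lies in $K$. Hence
$$w^S_{(i)}(X)\le\max\{z_i,u\},\qquad w^S_{(i)}(K\cup\{e\})=\max\{z_i,\min\{u,z_{i-1}\}\}.$$
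The two right-hand sides differ by $(u-z_{i-1})_+$. Put $\delta_i=(\tau-z_i)_+$, so that $0=\delta_0\le\delta_1\le\dots\le\delta_k$. Then
$$\begin{aligned}F(S,X)-F(S,K\cup\{e\})&\le\sum_{i=1}^k\lambda_i\delta_{i-1}=\sum_{j=1}^k(\delta_j-\delta_{j-1})\Lambda_{j+1}\\&\le\theta\sum_{j=1}^k(\delta_j-\delta_{j-1})\Lambda_j=\theta\sum_{i=1}^k\lambda_i\delta_i\le\theta R^*,\end{aligned}$$
where the last step is (4). Together with (5), this gives $F(S,X)-F^*(S)\le(1+\theta)R^*$. □

This proves the upper bounds in Theorems 1(a) and 2(a). For the $k$-sum objective, $\theta=(k-1)/k$.

**Corollary 1.** *If the bottleneck problem on $A$ is polynomially solvable, then for each fixed $k$ the minmax regret $k$-sum problem on $A$ has a polynomial $(2-1/k)$-approximation algorithm.*

The corollary applies to paths, spanning trees and assignments. It also applies to the Steiner subnetwork problems considered in [2], although their sum versions are NP-hard.

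## 4. Minmax regret problems with eventually constant multipliers

Let $\lambda$ be as in Theorem 1(b), scaled so that $\lambda_i=1$ for $i>k$. Put $C=1+\sum_{i\le k}|\lambda_i-1|$ and $A(B)=\{X\in A: B\subseteq X\subseteq B\cup E(B)\}$.

**Observation 2.** Let $X,Y\in A(B)$ and $\eta\ge0$. If all elements of $X\triangle Y$ have weights at most $a+\eta$ under $S$, then $F(S,X)-F(S,Y)$ differs from $w^S(X)-w^S(Y)$ by at most $C\eta$.

Indeed, $F(S,X)=w^S(X)+\sum_{i\le k}(\lambda_i-1)w^S_{(i)}(X)$. For $i\le k$, the number $z_i=w^S_{(i)}(X\cap Y)$ is at least $a$. Thus both $w^S_{(i)}(X)$ and $w^S_{(i)}(Y)$ lie in $[z_i,z_i+\eta]$.

**Algorithm 2** (for a given $\varepsilon>0$).

Begin

*Step 1.* For every $B$ with $A(B)\ne\emptyset$ and every $t\in[1:r]$, find $Y_t\in A(B)$ that is optimal for the linear costs $w_e^-+\min\{w_e^+,w^+_{e_t}\}$. Let $Y_0\in A(B)$ be arbitrary.

*Step 2.* For every such $B$, every $t\in[0:r]$ and every $Z\subseteq H_t$ with $|Z\triangle(Y_t\cap H_t)|\le2C+4C/\varepsilon$, minimize $(w^-+w^+)(X)$ over the solutions $X\in A(B)$ with $X\cap H_t=Z$, if there are any.

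*Step 3.* Among the solutions found in Step 2, return one with the smallest value of $R$.

End

All subproblems are instances of Problem LIN, and the running time is $m^{O(k+C+C/\varepsilon)}$.

**Lemma 4.** *Algorithm 2 has ratio $2+\varepsilon$.*

**Proof.** Let $B$ be correct and put $\eta=\varepsilon R^*/(2C)$. Let $t$ be the number of elements of $E(B)$ with $w_e^+>a+\eta$. We first show that Step 2 examines $Z=X^*\cap H_t$. This is clear if $t=0$.

For $t\ge1$, put $\eta'=w^+_{e_t}-a>\eta$ and $v_e=\min\{w_e^+,a+\eta'\}$. Then $v_e-w_e^-$ is nonnegative on $E(B)$ and at least $\eta'$ on $H_t$. Let $P=X^*\setminus Y_t$ and $Q=Y_t\setminus X^*$. The choice of $Y_t$ gives $(v+w^-)(P)\ge(v+w^-)(Q)$. Apply Observation 2 to the scenario with weights $v$ on $P$ and lower bounds elsewhere:
$$R^*+C\eta'\ \ge\ v(P)-w^-(Q)\ \ge\ \tfrac12(v-w^-)(P\cup Q)\ \ge\ \tfrac12\eta'\,|H_t\cap(P\cup Q)|.$$
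Since $R^*<2C\eta'/\varepsilon$, we obtain $|H_t\cap(P\cup Q)|\le 2C+4C/\varepsilon$, as required.

Let $X$ be the solution found for this $Z$. We now use the midpoint argument of [8]. Put
$$d(X,Y)=w^+(X\setminus Y)-w^-(Y\setminus X)=\max_S\{w^S(X)-w^S(Y)\}.$$
Then $d(X,X^*)-d(X^*,X)=(w^-+w^+)(X)-(w^-+w^+)(X^*)\le0$. All elements of $X\triangle X^*$ have upper bounds at most $a+\eta$. Using Observation 2 twice, we get for every $S$
$$F(S,X)-F(S,X^*)\le d(X,X^*)+C\eta\le d(X^*,X)+C\eta\le R^*+2C\eta=(1+\varepsilon)R^*.$$
Hence $R(X)\le(2+\varepsilon)R^*$. □

## 5. Lower bounds for ordered median objectives

### 5.1. An auxiliary problem

Let $D_1,\dots,D_N$ be disjoint *blocks*, each consisting of $q\ge2$ *items*. The *load* of a set $Z$ of items is $\ell(Z)=\max_b|Z\cap D_b|$.

**Problem BLOCK.** Given a family $\mathcal B$ of sets of items that has a member of load at most 1, find a member of load less than $q$.

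We use two kinds of families. In both, every block is disjoint from some member.

A *hidden family* has the form $\mathcal B_0\cup\{Z^*\}$. Here $\mathcal B_0$ consists of all sets of load $q$, the unknown set $Z^*$ has one item in each block, and $N\ge2q^2$. A *query* asks for a minimizer over the family of a function of one of three types:

(i) an affine function of the indicator vector of $Z$;

(ii) a nondecreasing function of the sorted weights of the items of $Z$, padded with zeros, for some nonnegative item weights;

(iii) a function whose minimum over all sets of items is attained in $\mathcal B_0$.

**Lemma 5.** *If an algorithm makes fewer than $e^{N/(8q)}-1$ queries, then for some $Z^*$ and some correct answers it does not return $Z^*$.*

In a *product family*, the items are distributed among *options*, and the options are partitioned into *layers*. A member is obtained by choosing one option in each layer and taking all items of the chosen options.

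**Lemma 6.** *For each fixed $q\ge2$, Problem BLOCK has no polynomial algorithm unless P = NP, even for product families in which every block is disjoint from some member.*

**Proofs.** See the appendix. □

### 5.2. Finitely many nonzero multipliers

There is nothing to prove for $k=1$. Let $k\ge2$ and $q=k$, and choose $j$ with $\theta=\Lambda_{j+1}/\Lambda_j$. Given $\mathcal B$, we use the following elements:

- the items, with interval $[0,2]$;
- *tolls*, of weight 1;
- one *shortcut* for each block, of weight 1;
- *guards*, with interval $[0,3]$.

In addition, all solutions share $j-1$ padding elements of weight 3. These add a constant to the cost and replace $\lambda$ by $(\lambda_j,\lambda_{j+1},\dots)$ on the other elements. We omit the padding and the constant from the descriptions below. We require three properties.

(P1) Every solution either contains at least $k$ guards or consists of a set $Z\in\mathcal B$ and at least $k$ tolls. Every $Z\in\mathcal B$ occurs in a solution of the second kind, denoted $X(Z)$.

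(P2) Every solution either contains at least $k$ tolls or contains, for each block, the whole block or its shortcut.

(P3) For each $b$, some solution consists of guards, the shortcut of $D_b$, and items outside $D_b$.

**Lemma 7.** *Assume (P1)–(P3). If $Z\in\mathcal B$ and $\ell(Z)\le1$, then $R(X(Z))\le\Lambda_j$. Every solution that contains a guard or a whole block has regret at least $(1+\theta)\Lambda_j$.*

**Proof.** Let $\ell(Z)\le1$, and fix a scenario and a feasible $Y$. Let $x_i$ and $y_i$ be the sorted weights of $X(Z)$ and $Y$. For the first assertion it suffices to show that $x_i\le y_i+1$ for $i\le k$.

If $Y$ has $k$ tolls, then $y_i\ge1$ and $x_i\le2$. Otherwise, suppose that $x_i>1$. Then $Z$ has $i$ items heavier than 1, lying in distinct blocks. By (P2), $Y$ contains each of these items or the shortcut of its block. So again $y_i\ge1$.

Now let $X$ contain a guard. Give all guards weight 3 and all other elements their lower bounds. Then $X$ costs $3\Lambda_j$ and any $X(Z)$ costs $\Lambda_j$, so $R(X)\ge2\Lambda_j\ge(1+\theta)\Lambda_j$.

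Finally, let $X\supseteq D_b$. Give $D_b$ weight 2 and all other elements their lower bounds. Then $X$ costs $2\Lambda_j$ and the solution in (P3) costs $\lambda_j$. The difference is $\Lambda_j+\Lambda_{j+1}=(1+\theta)\Lambda_j$. □

Thus an algorithm with ratio less than $1+\theta$ solves Problem BLOCK.

**Proof of the lower bound in Theorem 1(a).** Take a hidden family, exactly $k$ tolls and exactly $k$ guards. Let $A$ consist of the sets $X(Z)$, $Z\in\mathcal B$, and $N$ further sets. The $b$th of these contains all guards, the shortcut of $D_b$ and all items outside $D_b$. Properties (P1)–(P3) hold, and $m=O(N)$.

A call to LIN or OPT is answered by one query of type (i) or (ii), followed by a comparison with the $N$ known sets. By Lemma 5, polynomially many calls do not suffice. □

**Proof of the lower bound in Theorem 2(a).** Take a product family with $n$ layers. The construction is in the spirit of paths with forbidden pairs [7]. Represent the items by pairwise node-disjoint edges. A *toll link* or *guard link* is a path of $k$ new tolls or guards, respectively, with new internal nodes. Introduce nodes $h_0,\dots,h_n$ and $p_0,\dots,p_N$.

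- For each option in layer $i$, build a route from $h_{i-1}$ to $h_i$ through its items. Use toll links before, between and after the items, or a single toll link if there are no items.
- For each block $D_b$, build a route from $p_{b-1}$ to $p_b$ through its items in the same way, using guard links. Add its shortcut as the edge $p_{b-1}p_b$.
- Join $h_0$ to $p_0$ and $p_N$ to $h_n$ by guard links.

The sink is $h_n$. The source is joined to $h_0$ by the $j-1$ padding edges in series. Both routes through an item traverse it in the same direction, and in the directed case all edges are oriented along the routes.

A simple source–sink path that uses an edge of a link uses the entire link. A path without guards chooses one option in each layer. A path without tolls chooses the route or the shortcut of each block. Hence (P1)–(P3) hold, and Lemma 6 applies. □

### 5.3. Eventually constant multipliers

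**Proof of the lower bound in Theorem 1(b).** Padding reduces the claim to the sum objective, where a standard hiding argument applies. Let $\lambda_i=1$ for $i>k$. Take $k$ common elements of weight 1 and $n$ pairs of elements with interval $[0,1]$. Identify $y\in\{0,1\}^n$ with the set consisting of the common elements and the element indicated by $y$ in each pair. Up to a constant, its cost is the sum of the weights of the chosen elements.

Fix $0<\varepsilon<1/2$ and run a reduction with $A=\{0,1\}^n$. For a uniformly random $x^*$, call $y$ *balanced* if its Hamming distance from $x^*$ is within $\varepsilon n$ of $n/2$. By Hoeffding's inequality, a fixed $y$ is unbalanced with probability at most $2e^{-2\varepsilon^2n}$. For large $n$ we can therefore choose $x^*$ so that all the answers and the output $y^0$ are balanced.

Now let $A$ consist of $x^*$ and all balanced vectors. The same answers are correct for this smaller family, so the reduction again returns $y^0$. The complement of $y^0$ is balanced. Hence $R(y^0)=n$, whereas $R(x^*)\le(\frac12+\varepsilon)n$. □

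### 5.4. Nonincreasing multipliers that are not eventually constant

Let $\lambda$ be nonincreasing and put $\mu_i=\lambda_i-\lambda_{i+1}$. Call $i$ a *jump* if $\mu_i>0$. We show that intervals can simulate a list of scenarios, one for each block. For explicit lists, the absence of constant ratios is known [9].

We give two constructions. In both, each item has *on* elements and *off* elements, all of fixed weight. For any set $Z$ of items, $X(Z)$ consists of the on elements of the items in $Z$, the off elements of the other items, and some common elements. We put $A=\{X(Z):Z\in\mathcal B\}$, where every block is disjoint from some member of $\mathcal B$. Both constructions give, for a constant $\kappa>0$,
$$R(X(Z))=\kappa\,\ell(Z).\tag{6}$$

**Construction I (many jumps).** Suppose that $[qN+1:n]$ contains $2qN$ jumps. Split them into $N$ consecutive groups of $2q$, one for each block. Assign three indices $l<i<i'$ to each item, without repetitions. Take $l$ from $[1:qN]$, $i$ from the first half of its block's group, and $i'$ from the second half. Put
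$$\xi_i=1/\mu_i,\qquad \xi_{i'}=-1/\mu_{i'},\qquad \xi_l=-(\lambda_{i+1}\xi_i+\lambda_{i'+1}\xi_{i'})/\lambda_l .$$
Here $\lambda_l>0$, since $l$ precedes a jump. Choose $M>2\max_h|\xi_h|$ and put $\beta_h=(n+1-h)M$.

For each of its three indices $h$, the item has an off element of weight $\beta_h$ and an on element of weight $\beta_h+\xi_h$. Each unassigned $h\in[1:n]$ gives a common element of weight $\beta_h$. One further common element has uncertain weight $u\in[0,\beta_{qN}-M/2]$.

The fixed weights of $X(Z)$, in order of their indices, satisfy $v_1>\dots>v_n>0$. Inserting $u$ into this list shows that
$$F(S,X(Z))=\lambda_{n+1}u+\sum_{h=1}^n\big(\lambda_{h+1}v_h+\mu_h\max\{v_h,u\}\big).$$
For $l\le qN$ we have $v_l>u$, so the $l$th summand is $\lambda_lv_l$. By the choice of $\xi_l$,
$$F(S,X(Z))=F(S,X(\emptyset))+\sum_{d\in Z}g_d(u),\tag{7}$$
where, for an item $d$ with indices $l,i,i'$,
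$$g_d(u)=\sum_{h\in\{i,i'\}}\mu_h\big(\max\{\beta_h+\xi_h,u\}-\max\{\beta_h,u\}\big).$$
The function $g_d$ takes values in $[0,1]$. It equals 1 on $[\beta_{i'},\beta_i]$ and vanishes outside $(\beta_{i'}+\xi_{i'},\beta_i+\xi_i)$. So functions from different blocks have disjoint supports, and the sum in (7) lies between $0$ and $\ell(Z)$.

If $u=\beta_h$, where $h$ is the $q$th jump in the group of $D_b$, this sum equals $|Z\cap D_b|$. Comparing with a member of $\mathcal B$ disjoint from $D_b$ proves (6) with $\kappa=1$. By (7), Problem OPT($S$) is a query of type (i).

**Construction II (two constant runs).** Put $n=2qN$. Suppose that $s\ge n$, and that $\lambda$ is constant on $[p+1:p+n]$ and on $[p+s+1:p+s+n]$, with the two values differing by $\kappa>0$. Each item of $D_b$ has two off elements of weight $2b$ and two on elements of weights $2b-1$ and $2b+1$. There are $s$ common elements with interval $[0,2N]$ and $p$ common padding elements of weight $2N+1$.

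Fix $S$. Let $T_j(Z)$ be the sum of the $j$ largest of the $n+s$ nonpadding weights of $X(Z)$. The total weight does not depend on $Z$, so summation by parts gives
$$F(S,X(Z))-F(S,X(\emptyset))=\sum_{j=n}^s\mu_{p+j}\big(T_j(Z)-T_j(\emptyset)\big),\qquad \sum_{j=n}^s\mu_{p+j}=\kappa.$$
We use the standard identity $T_j=\min_t\{jt+\sum_v(v-t)_+\}$, where $v$ ranges over the weights [14]. The minimum is attained at every $t$ such that at most $j$ weights exceed $t$ and at least $j$ weights are at least $t$.

Switching on an item of $D_b$ increases $\sum_v(v-t)_+$ by $\psi_b(t)=(1-|t-2b|)_+$. For each $t$, at most one of the numbers $\psi_b(t)$ is positive. If $t_j$ attains the minimum for $T_j(\emptyset)$, then
$$0\le T_j(Z)-T_j(\emptyset)\le\sum_b|Z\cap D_b|\,\psi_b(t_j)\le\ell(Z).\tag{8}$$
When all uncertain weights equal $2b$, the point $t=2b$ attains the minimum for all $Z$ and all $j\in[n:s]$. Then $T_j(Z)-T_j(\emptyset)=|Z\cap D_b|$. As before, (6) follows.

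Suppose also that $[p+n:p+s]$ contains fewer than $N$ jumps. For every $S$ there is then a block $D_b$ such that $\psi_b(t_j)=0$ whenever $j\in[n:s]$ and $\mu_{p+j}>0$. By (8), $Z=D_b$ minimizes $F(S,X(Z))$ over all sets of items. In this case Problem OPT($S$) is a query of type (iii).

**Proof of Theorem 1(c).** Fix $q\ge2$, and let $J(x)$ be the number of jumps in $[1:x]$.

If $J(x)\ge x^{1/3}$ for infinitely many $x$, apply Construction I for such $x$, with $n=x$ and $N=\lfloor x^{1/3}/(3q)\rfloor$.

Otherwise, let $x$ be a sufficiently large jump and put $N=\lceil\sqrt x\,\rceil$. Then $J(2x)<(2x)^{1/3}<N$. Each of $[1:x]$ and $[x+1:2x]$ contains a constant run of length at least $x/(J(2x)+1)\ge2qN$. The values on these runs differ because $x$ is a jump. So Construction II applies, with fewer than $N$ jumps involved.

In either case we obtain arbitrarily large instances with $m=O(x)$ and $N=\Omega(x^{1/3})$. Take $\mathcal B$ to be a hidden family. Every call of a reduction is a query of type (i) or (iii). By Lemma 5 and (6), its ratio is at least $q$. Since $q$ was arbitrary, $\rho(\lambda)=\infty$. □

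**Proof of Theorem 2(b).** Take a product family. For the $k$-sum objective, use Construction II with $p=0$ and $s=k=2qN$. For strictly decreasing $\lambda$, use Construction I with $n=3qN$. Both instances have polynomial size.

Represent each option by a path containing copies of the on elements of its items and of the off elements of the other items in its layer. Connect the options of a layer in parallel, and connect the layers and the common elements in series. (Layers without items can be discarded.) Only fixed weights are copied, so (6) still holds. An algorithm with ratio less than $q$ would solve Problem BLOCK, contrary to Lemma 6. □

## 6. Minmax regret problems with symmetric norms

**Proof of Theorem 3.** For the maximum norm, an exact reduction is given in [2], and also by Theorem 1(a) with $k=1$.

Conversely, consider any symmetric norm. It is nondecreasing on nonnegative vectors. Let $\varphi(n)$ be the norm of a vector of $n$ ones, scale so that $\varphi(1)=1$, and put $\Phi=\sup_n\varphi(n)$. If $\Phi=1$, monotonicity shows that the norm is the maximum norm. Two cases remain.

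*Case 1: $\Phi=\infty$.* There are infinitely many $n$ with $\varphi(n)>\varphi(\lfloor0.6n\rfloor)$, since otherwise $\varphi$ would be bounded. For a large such $n$, use the instance of Section 5.3 with $\varepsilon=0.1$ and no common elements. The choice of $x^*$ there works for any objective. The output has regret at least $\varphi(n)$, while the triangle inequality gives $R(x^*)\le\varphi(\lfloor0.6n\rfloor)$. So the output is not optimal.

*Case 2: $1<\Phi<\infty$.* Choose $k\ge2$ with $3\varphi(k)>2\Phi+1$. Use the hidden-family instance of Section 5.2 with $j=1$.

The solution $X(Z^*)$ always costs at most $2\Phi$, and a solution with tolls costs at least $\varphi(k)$. For a solution without tolls, the proof of Lemma 7 gives $x_i\le y_i+1$ for all $i$, so $X(Z^*)$ costs at most $\Phi$ more than that solution. Hence $R(X(Z^*))\le2\Phi-\varphi(k)$.

Every other solution contains guards or a whole block. The two scenarios in the proof of Lemma 7 give it regret at least $2\varphi(k)$ or $2\varphi(k)-1$, respectively. By the choice of $k$, the only optimal solution is $X(Z^*)$. All calls are answered by queries of type (i) or (ii), so Lemma 5 excludes an exact reduction. □

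## Appendix

**Proof of Lemma 1.** Let $W$ be the set of all interval endpoints. Fix $Z$, a feasible $Y$ and an ordering of $E$. The scenarios whose weights are nonincreasing in this ordering form a polytope, on which $F(S,Z)-F(S,Y)$ is linear. At a vertex all weights lie in $W$, since weights sharing a value outside $W$ could be moved together in both directions. Thus the maximum in (2) is attained with all weights in $W$.

(a) In such a scenario, keep the weights of $k$ heaviest elements of $Z$ (all of $Z$ if $|Z|<k$) and set all other weights to their lower bounds. This preserves $F(S,Z)$ and does not increase $F^*(S)$. So only $m^{O(k)}$ scenarios need to be examined.

For each of them, $F^*(S)$ is the minimum of $F(S,T)$ over the $k$-element sets $T$ such that $T\cup\{e:w_e^S\le\min_{f\in T}w_f^S\}$ contains a feasible solution. Indeed, such a solution costs at most $F(S,T)$, and $k$ heaviest elements of an optimal solution form a suitable $T$.

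(b) Scale so that $\lambda_i=1$ for $i>k$. We maximize $F(S,X)-F(S,Y)$ over $S$ and $Y\in A$. Enumerate $k$-element sets $T\subseteq X$ and $T'\subseteq E$, together with weights from $W$ on $T\cup T'$ that lie within the intervals. These sets are guesses for the heaviest elements of $X$ and $Y$. Let $\tau$ and $\tau'$ be the smallest guessed weights in $T$ and $T'$.

Let $\underline w$ equal the guessed weights on $T\cup T'$ and $w^-$ elsewhere. Discard the guess unless $\underline w\le\tau$ on $X\setminus T$. Put $\overline w_e=\min\{w_e^+,\tau\}$ on $X\setminus(T\cup T')$ and $\overline w_e=\underline w_e$ elsewhere.

Consider any $Y\in A$ with $T'\subseteq Y$ and $\underline w\le\tau'$ on $Y\setminus T'$. Take the scenario with weights $\underline w$ on $Y$ and $\overline w$ elsewhere. In it, $T$ and $T'$ are sets of $k$ heaviest elements of $X$ and $Y$. Therefore
$$F(S,X)-F(S,Y)=\overline w(X\setminus Y)-\underline w(Y\setminus X)+\gamma,$$
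where $\gamma$ depends only on the guess. One call to Problem LIN maximizes this expression over such $Y$, and the result is at most $R(X)$.

For the guess that comes from a maximizing pair $(S,Y)$, we have $w^S\ge\underline w$ everywhere and $w^S\le\overline w$ on $X$. For that guess the result is at least $R(X)$. □

**Proof of Lemma 5.** Run the algorithm, answering each query by a minimizer over $\mathcal B_0$. Then choose $Z^*$ uniformly at random. An answer remains correct unless $Z^*$ is strictly better than every member of $\mathcal B_0$. This never happens for type (iii).

For a query of type (i) or (ii), mark an item with the largest coefficient or weight in each block. We claim that the answer remains correct if $Z^*$ contains at least $q$ marked items.

For type (ii), take the block whose marked item is lightest. Its sorted weights are dominated by those of $Z^*$, and it belongs to $\mathcal B_0$.

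For type (i), ignore the constant term. Let $\sigma$ be the sum of all negative coefficients, and let $\pi$ be the smallest sum of positive coefficients in a block. That block, together with all items having negative coefficients, is a member of $\mathcal B_0$ of value $\sigma+\pi$. The positive part of each marked coefficient is at least $\pi/q$. So $Z^*$ has value at least $\sigma+\pi$, which proves the claim.

The number of marked items in $Z^*$ is binomial with mean $N/q\ge2q$. By the Chernoff bound, it is less than $q$ with probability at most $e^{-N/(8q)}$. The output equals $Z^*$ with probability at most $q^{-N}\le e^{-N/(8q)}$. A union bound completes the proof. □

**Proof of Lemma 6.** Zuckerman [17] proved that, for each $\varepsilon>0$, it is NP-hard to approximate a maximum clique, and hence a maximum independent set, within $\nu^{1-\varepsilon}$ in graphs with $\nu$ nodes.

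Let $G$ have $\nu$ nodes, with $\nu$ large, and put $n=\lceil\sqrt\nu\,\rceil$. Layer $i\in[1:n]$ has an option $(i,v)$ for each node $v$. Options $(i,u)$ and $(i',v)$ *conflict* if $i\ne i'$ and the nodes $u,v$ are equal or adjacent. For each set of $q$ pairwise conflicting options, create a block with one item in each of these options. The construction is polynomial for fixed $q$. A block involves at most one option in each layer, so some member of the family avoids it.

If $G$ has an independent set of size $n$, the family has a member of load at most 1. A solution of Problem BLOCK then yields $n$ options, one in each layer, whose conflict graph has no $q$-clique.

In a graph with no $q$-clique and at least $r^{q-1}$ nodes, an independent set of size $r$ can be found in polynomial time by the usual Ramsey argument [6]. For $q=2$ the graph has no edges. For $q>2$, if some node has degree at least $r^{q-2}$, recurse on its neighborhood, which has no $(q-1)$-clique. Otherwise the greedy algorithm selects at least $r$ nodes.

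Take $r=\lfloor n^{1/(q-1)}\rfloor$. Nonconflicting options from distinct layers correspond to distinct nonadjacent nodes, so we obtain an independent set of size $r$ in $G$. If $G$ has no independent set of size $n$, a single node is a $\sqrt\nu$-approximation. A polynomial algorithm for Problem BLOCK would therefore give a $\nu^{1-1/(2q)}$-approximation for all large $\nu$, implying P = NP. □
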